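# A Sharp Bound on the Evidence for Causal Direction in COLP Models with Symmetric Log-Concave Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal models based on classification with optimal label permutation (COLP) orient a pair of categorical variables by comparing two likelihoods. The true direction is known to win asymptotically for generic parameters. We ask how large its lead can be. For every link with a positive, symmetric, log-concave density, including probit and logit, we prove that the lead is asymptotically at most $\log 3$ per observation. This holds for all parameter values and all numbers of categories, although the mutual information between the variables is unbounded. The constant is optimal over this class of links. We also bound the lead for unimodal links under a moment condition. Some condition beyond analyticity is needed: for large tables with $K$ rows and $K$ columns, we construct analytic links with positive symmetric densities whose lead is $\log K-o(1)$, essentially the largest possible.

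## 1 Introduction

Observational data can distinguish $X\to Y$ from $Y\to X$ only if the causal mechanism is restricted. For categorical data, the restrictions in use include discrete additive noise (Peters et al., 2010), hidden compact representations (Cai et al., 2018), and ordinal regression (McCullagh, 1980; Ni and Mallick, 2022). The COLP model of Ni (2022) is an ordinal regression whose category order is itself a parameter. Ni (2022) showed that, for analytic links with nonvanishing derivative, the direction is identifiable at almost all parameters and the true direction eventually has the larger likelihood.

Little is known about the size of this advantage. Mishra and Mitra (2026) obtain identifiability at every parameter for certain edges between ordinal and exponential family variables, which is again a qualitative statement; see Ni (2026) for a recent review. For continuous additive noise models, the population difference in log-likelihood is called the identifiability gap. It has been bounded from below (Jakobsen et al., 2022) and studied under misspecification (Schultheiss and Bühlmann, 2023). For COLP, the only upper bound we are aware of is the trivial one. The reverse model can always fit independence, so the gap is at most the mutual information, which can approach $\log\min(S,L)$ when the variables have $S$ and $L$ categories.

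One might therefore expect strong effects and many categories to make each observation highly informative about the direction. In this paper, we show that this is impossible for the usual links. If the link density is positive, symmetric and log-concave, every COLP distribution in one direction is within Kullback–Leibler divergence $\log 3$ of an explicit COLP distribution in the other direction. The wrong direction thus explains all but $\log 3$ of the mutual information, however large that is. We then give two examples. The first shows that no smaller constant works for all such links. The second shows that, under only the link assumptions of Ni (2022), the trivial bound is asymptotically attained.

The closest earlier results in spirit come from source coding, where dithered quantization loses at most a universal constant rate for any source (Ziv, 1985; Zamir and Feder, 1992). Those results suggested that a bound might hold for every distribution of the cause. They do not apply here, because the reverse model must use the prescribed link and a single set of thresholds, and it sees only the discretized effect. We also use the classical monotone rearrangement inequality (Lorentz, 1953) and sums of maximal likelihoods in the manner of Shtarkov (1987). The main new ingredient is an integral inequality for log-concave densities (Lemma 3), which gives the exact constant.

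## 2 Proposed Bound

Section 2.1 recalls the two competing models, Section 2.2 defines the gap between them, and Section 2.3 bounds it.

### 2.1 COLP-Based Causal Models

Let $X\in\{1,\dots,S\}$ and $Y\in\{1,\dots,L\}$ with $S,L\ge3$. A *link* is a distribution function $F$ with a continuous, everywhere positive density $f$. The model $M_0:X\to Y$ consists of the tables

$$P(s,\ell)=\omega_s\{F(\gamma_{\sigma(\ell)}-\beta_s)-F(\gamma_{\sigma(\ell)-1}-\beta_s)\}. \tag{1}$$

Here $\omega$ is a positive probability vector, $\beta\in\mathbb R^S$, $\sigma$ is a permutation, and $-\infty=\gamma_0<\gamma_1<\dots<\gamma_L=\infty$. Equivalently, $\sigma(Y)$ is the index $\ell$ of the cell $C_\ell=(\gamma_{\ell-1},\gamma_\ell]$ that contains $\beta_X+Z$, where $Z\sim F$ is independent of $X$.

The model $M_1:Y\to X$ uses the same link and consists of the tables

$$Q(s,\ell)=\rho_\ell\{F(\eta_{\pi(s)}-\alpha_\ell)-F(\eta_{\pi(s)-1}-\alpha_\ell)\}, \tag{2}$$

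with analogous parameters. We write $Q(s\mid\ell)$ for the factor in braces.

Ni (2022) fixes the first threshold at zero and identifies each permutation with its reverse. The first convention only shifts the parameters, and the second only reflects them when $f$ is even. We impose neither. Shifting or rescaling $Z$ also leaves both models unchanged.

### 2.2 Likelihood Gap

Logarithms are natural. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. For $P\in M_0$, define the *gap*

$$\Delta_F(P)=\inf_{Q\in M_1}KL(P\,\|\,Q).$$

The best choice of $\rho$ is the marginal distribution of $Y$, and for this choice

$$KL(P\,\|\,Q)=E\{-\log Q(X\mid Y)\}-H(X\mid Y). \tag{3}$$

Taking $\alpha=0$ and fitting the marginal distribution of $X$ gives

$$\Delta_F(P)\le I(X;Y)\le\log\min(S,L). \tag{4}$$

For any link, $I(X;Y)$ can be made arbitrarily close to $\log\min(S,L)$ by spreading out the effects and thresholds.

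Given $n$ independent observations, let $\Lambda_n$ be the supremum of the log-likelihood over $M_0$ minus its supremum over $M_1$. The COLP algorithm reports $X\to Y$ when $\Lambda_n>0$. Corollary 1 below shows that the gap is the growth rate of $\Lambda_n$.

### 2.3 Upper Bounds

We begin with the intuition for the number 3. Consider the limiting case in which $Z$ is uniform on $[-1/2,1/2]$. Any cell longer than 1 can be shortened to length 1, with the effects moved accordingly, without changing the table.

A natural latent variable for the reverse model is then $\beta_X+Z'$, where $Z'$ is a fresh copy of the noise. It differs from the midpoint of the observed cell by three terms: the new noise, the old noise, and a rounding error. Each is at most $1/2$ in absolute value. The reverse model tolerates a total residual of only $1/2$, so the latent variable must be shrunk by a factor of 3. This costs $\log 3$ in entropy.

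For a positive density, shortening a cell does change the table. The proof shows that, if cells are cut at the right length, convexity of $-\log f$ pays for this change.

**Theorem 1.** *Suppose that the link density $f$ is even and log-concave. For all $S,L$ and every $P\in M_0$, there is a $Q\in M_1$ with*

$$KL(P\,\|\,Q)\le\log3 .$$

*The permutation of $Q$ can be taken to sort the levels of $X$ by their effects $\beta_s$.*

All proofs follow the references. The probit and logit links satisfy the assumptions. By its last sentence, the theorem also covers the fixed-order model of Ni and Mallick (2022) whenever the effects are monotone in the given order.

**Corollary 1.** *Under the assumptions of Theorem 1, let the observations be drawn independently from any $P\in M_0$.*

*(a) Almost surely, $\Lambda_n/n\to\Delta_F(P)\le\log3$.*

*(b) There is a $Q\in M_1$ such that, for every $n$ and every rule that reports one of the two directions,*

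$$P^n(\text{report }Y\to X)+Q^n(\text{report }X\to Y)\ge\tfrac12\,3^{-n}.$$

Part (b) holds even for a rule that knows $P$ and $Q$. Hence no change of score or search algorithm can remove the limit.

A simpler construction gives a weaker constant for a wider class of links.

**Theorem 2.** *Suppose that the link density $f$ is unimodal, shifted and scaled so that its maximum is $f(0)=1$. Put $\varphi^*(t)=-\log\min\{f(t),f(-t)\}$. For all $S,L$ and every $P\in M_0$,*

$$\Delta_F(P)\le\inf_{\kappa>0}\big[E\,\varphi^*\{\kappa(2+|Z|)\}-\log\kappa\big].$$

The right-hand side depends only on the link. It is finite for the Cauchy link, because $\varphi^*$ then grows logarithmically. It is finite for the log-log and complementary log-log links, because $\varphi^*$ then grows exponentially and $|Z|$ has a finite exponential moment.

## 3 Examples

Both examples start from noise that is uniform on a symmetric set of length 1. We then add a small Gaussian noise to obtain an analytic link with positive density, as required by Ni (2022). In both examples one level of $Y$ can occur, if only rarely, at all the main levels of $X$. This forces the reverse model to crowd almost all of its thresholds into a set of length about 1.

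### 3.1 Scenario 1: Log-Concave Links

Let $K=3\lfloor S/3\rfloor$, and let $Z$ be uniform on $[-1/2,1/2]$. Take $\gamma_1=-1/2$ and $\gamma_2=1/2$, and place any further thresholds above 2. Give probability $1/K$ to each of the first $K$ levels of $X$, and divide these levels into three equal groups. For $0<\theta<1/2$, the effects and conditional probabilities of the groups are as follows.

| Effect $\beta_s$ | $Y=1$ | $Y=2$ | $Y=3$ |
|---|---|---|---|
| $-(1-\theta)$ | $1-\theta$ | $\theta$ | $0$ |
| $0$ | $0$ | $1$ | $0$ |
| $1-\theta$ | $0$ | $\theta$ | $1-\theta$ |

Smoothing this example gives the following result.

**Theorem 3.** *Let $S,L\ge3$, $K=3\lfloor S/3\rfloor$ and $\delta>0$. There are an analytic link with an even, log-concave density and a nonempty open set of parameters $(\omega,\beta,\gamma)$ on which*

$$\Delta_F(P)>\log3-\frac{2(1+\log K)}{K}-\delta .$$

Letting $S\to\infty$ shows that the constant in Theorem 1 cannot be lowered, even for $L=3$ and even after discarding a null set of parameters.

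### 3.2 Scenario 2: General Analytic Links

Now let $K=\min(S,L)$ and $0<\theta<1/2$. Let $Z$ be uniform on

$$[-K-\theta,-K]\ \cup\ [-\tfrac12+\theta,\tfrac12-\theta]\ \cup\ [K,K+\theta].$$

Give probability $1/K$ and effect $\beta_s=s$ to each level $s\le K$. Take $\gamma_\ell=\ell+1/2$ for $\ell<K$, and place any further thresholds above $2K+1$. Then $Y=X$ with probability at least $1-2\theta$, and each level $s\le K$ produces $Y=K$ with probability at least $\theta$.

**Theorem 4.** *Let $K=\min(S,L)\ge7$ and $\delta>0$. There are an analytic link with an even density and a nonempty open set of parameters $(\omega,\beta,\gamma)$ on which*

$$\Delta_F(P)>\log K-\frac{6(1+\log K)}{K}-\delta .$$

Together with (4), this shows that the supremum of the gap over analytic links is $\log K-O(K^{-1}\log K)$. In Theorems 3 and 4 the link depends on $S$, $L$ and $\delta$.

## 4 Conclusion

For symmetric log-concave links, the COLP log-likelihood ratio grows at a rate of at most $\log3$ per observation, and this constant is optimal over the class. Three questions remain. First, we have not determined the largest gap for the probit or the logit link individually, and it may be well below $\log3$. Second, our examples exploit rare events. They establish sharpness for the gap, and hence for Corollary 1(a), but not for the exponent in Corollary 1(b). Third, we have considered only two variables with a common, known link and no confounding.

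## References

Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 47.

Cai, R., Qiao, J., Zhang, K., Zhang, Z., and Hao, Z. (2018). Causal discovery from discrete data using hidden compact representation. *NeurIPS*.

Jakobsen, M. E., Shah, R. D., Bühlmann, P., and Peters, J. (2022). Structure learning for directed trees. *JMLR*, 23. arXiv:2108.08871.

Lorentz, G. G. (1953). An inequality for rearrangements. *American Mathematical Monthly*, 60.

McCullagh, P. (1980). Regression models for ordinal data. *JRSS B*, 42.

Mishra, S. and Mitra, U. (2026). On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. arXiv:2609.17942.

Ni, Y. (2022). Bivariate causal discovery for categorical data via classification with optimal label permutation. *NeurIPS*. arXiv:2209.08579.

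Ni, Y. (2026). Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543.

Ni, Y. and Mallick, B. (2022). Ordinal causal discovery. *UAI*. arXiv:2201.07396.

Peters, J., Janzing, D., and Schölkopf, B. (2010). Identifying cause and effect on discrete data using additive noise models. *AISTATS*.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34.

Schultheiss, C. and Bühlmann, P. (2023). On the pitfalls of Gaussian likelihood scoring for causal discovery. *Journal of Causal Inference*, 11. arXiv:2210.11104.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, 23.

Zamir, R. and Feder, M. (1992). On universal quantization by randomized uniform/lattice quantizers. *IEEE Trans. Information Theory*, 38.

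Ziv, J. (1985). On universal quantization. *IEEE Trans. Information Theory*, 31.

## Proof of Theorem 1

Relabel the categories so that $\sigma$ is the identity and $\beta_1\le\dots\le\beta_S$. Rescale so that $f(0)=1$. Write

$$p(\ell\mid s)=P(Y=\ell\mid X=s),\qquad \varphi=-\log f,\qquad g=f^{1/3}.$$

Then $\varphi$ is even and convex. The function $g$ is even, log-concave and nonincreasing on $[0,\infty)$, with $0<g\le g(0)=1$.

### Step 1: From a latent variable to a reverse model

**Lemma 1.** *Let $\alpha_1\le\dots\le\alpha_L$. Let $U$ be a bounded random variable with a bounded density, conditionally independent of $Y$ given $X$. Then some $Q\in M_1$ with $\pi$ the identity satisfies*

$$KL(P\,\|\,Q)\le I(X;Y)-h(U)+E\varphi(U-\alpha_Y).$$

*Proof.* For $s<S$, choose $\eta_s$ with $\Pr(U\le\eta_s)=\omega_1+\dots+\omega_s$. These thresholds are strictly increasing. Define $Q$ by (2), with the given $\alpha$ and with $\rho$ the marginal distribution of $Y$.

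Let $X^*$ be the index $s$ for which $U\in(\eta_{s-1},\eta_s]$. Draw $Y^*$ from $p(\cdot\mid X^*)$, independently of $U$ given $X^*$. Then $(X^*,Y^*)\sim P$. Jensen's inequality, applied with the density of $U$ given $X^*=s$, gives

$$\log Q(s\mid\ell)=\log\int_{\eta_{s-1}}^{\eta_s}e^{-\varphi(u-\alpha_\ell)}du\ \ge\ h(U\mid X^*=s)-E\{\varphi(U-\alpha_\ell)\mid X^*=s\}.$$

Since $X^*$ is a function of $U$, we have $h(U\mid X^*)=h(U)-H(X)$. Averaging over $P$ and using (3),

$$KL(P\,\|\,Q)\le I(X;Y)-h(U)+E\varphi(U-\alpha_{Y^*}).$$

It remains to show that $E\varphi(U-\alpha_{Y^*})\le E\varphi(U-\alpha_Y)$. Put $k_s(u)=\sum_\ell p(\ell\mid s)\varphi(u-\alpha_\ell)$ and $d_s=k_{s+1}-k_s$. Summation by parts gives

$$d_s(u)=\sum_{\ell<L}\{F(\gamma_\ell-\beta_s)-F(\gamma_\ell-\beta_{s+1})\}\{\varphi(u-\alpha_{\ell+1})-\varphi(u-\alpha_\ell)\}.$$

The first factor is nonnegative, and the second is nonincreasing in $u$ by convexity. So $d_s$ is nonincreasing, and

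$$\{d_s(U)-d_s(\eta_s)\}\{\mathbf 1(X>s)-\mathbf 1(U>\eta_s)\}\ge0 .$$

The events $\{X>s\}$ and $\{U>\eta_s\}=\{X^*>s\}$ have equal probability. Taking expectations therefore gives $E\,d_s(U)\mathbf 1(X>s)\ge E\,d_s(U)\mathbf 1(X^*>s)$. Summing over $s<S$ and adding $Ek_1(U)$ yields $Ek_X(U)\ge Ek_{X^*}(U)$, which is the claim. ∎

### Step 2: An inequality for log-concave densities

Since $\int_0^\infty g>\int_0^\infty g^3=1/2$, there is a unique $R>0$ with $\int_0^Rg=1/2$. Put $D(v)=\int_0^v(g-g^3)$. The definition of $R$ says that

$$\int_R^\infty g^3=D(R). \tag{5}$$

For $0<r\le R$, write $\bar r=r$ if $r<R$, and $\bar r=\infty$ if $r=R$.

**Lemma 2.** *(a) $g(R)\ge2/3$.*

*(b) Let $v\ge0$ and $0<r\le R$. Put $y=g(v)$ and $q(t)=g(v+t)/\{y\,g(t)\}$. For every $G\ge y$,*

$$G^2\int_v^{v+r}g-\int_v^{v+\bar r}g^3\ \ge\ \Big(\frac{G^2}{y^2}-1\Big)\Big\{D(v)+\int_v^rg\Big\}+y^3\int_0^r(q-q^3)g, \tag{6}$$

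*where $\int_v^r$ is a signed integral. The last term is nonnegative.*

*Proof.* (a) By (5), $D(R)>0$, so $x=g(R)<1$. Hence the right derivative $k$ of $-\log g$ at $R$ is positive. By log-concavity, $g(R+t)\le xe^{-kt}$ for $t\ge0$, and $-g'\le kg$ almost everywhere on $[0,R]$. Thus

$$\frac{x^3}{3k}\ge\int_R^\infty g^3=\int_0^Rg(1-g^2)\ge\frac1k\int_x^1(1-t^2)\,dt=\frac1k\Big(\frac23-x+\frac{x^3}3\Big),$$

which gives $x\ge2/3$.

(b) By log-concavity, $q$ is nonincreasing on $[0,\infty)$. Since $q(0)=1$, we have $0<q\le1$. Substituting $g(v+t)=yq(t)g(t)$ gives

$$y^2\int_v^{v+r}g-\int_v^{v+r}g^3=y^3\int_0^r(q-q^3)g+y^3\int_0^rq^3(g-g^3).$$

The last term is nonnegative. When $r=R$, it also dominates the remaining tail, because (5) gives

$$\int_{v+R}^\infty g^3=y^3\int_R^\infty q^3g^3\le y^3q(R)^3D(R)\le y^3\int_0^Rq^3(g-g^3).$$

This proves (6) for $G=y$.

Next, $y^2\int_v^{v+r}g-\int_0^rg$ is nonincreasing in $r$, since $y^2g(v+r)\le g(r)$. At $r=R$, the case just proved shows that it is at least $\int_v^\infty g^3-1/2=-\int_0^vg^3$. Hence, for all $r\le R$,

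$$y^2\int_v^{v+r}g\ge\int_0^rg-\int_0^vg^3=D(v)+\int_v^rg .$$

Multiply this by $G^2/y^2-1\ge0$ and add it to the case $G=y$ to obtain (6). ∎

**Lemma 3.** *For all $m\ge0$ and $0<r\le R$,*

$$\int_{m-r}^{m+\bar r}g^3\ \le\ g(m/2)^2\int_{m-r}^{m+r}g .$$

*Proof.* Put $G=g(m/2)$. We first bound the contribution of an interval $[u,v]$ with $0\le u\le v$ and $u+v=m$. Log-concavity gives $g(z)g(m-z)\le G^2$, so $\int_u^vg\le G^2\int_u^v1/g$. Since $g(v)\le G$, it follows that

$$\int_u^v(g^3-G^2g)\le\int_u^v(g-g^3)\Big(\frac{G^2}{g^2}-1\Big)\le\Big(\frac{G^2}{g(v)^2}-1\Big)D(v). \tag{7}$$

*Case $m\ge r$.* Let $v=\max(r,m-r)$, so that $m/2\le v\le m$. We have $g\le G$ on $[v,\infty)$, and therefore

$$G^2\int_v^{m+r}g-\int_v^{m+\bar r}g^3\ \ge\ G^2\int_v^{v+r}g-\int_v^{v+\bar r}g^3. \tag{8}$$

If $m\ge2r$, then $v=m-r$. The right side of (8) is increasing in $G$, and by (6) it is nonnegative when $G$ is replaced by $g(v)$. This proves the lemma for such $m$.

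If $r\le m<2r$, then $v=r$. By (6), the right side of (8) is at least $\{G^2/g(r)^2-1\}D(r)$. By (7), this covers the contribution of the remaining interval $[m-r,r]$.

*Case $m<r$.* Put $y=g(m)$, $w=G^2$ and $\lambda=w/y^2$. Log-concavity and $g(0)=1$ give $y\le w\le G$. Apply (6) with $v=m$, and apply (7) to $[0,m]$. The terms involving $D(m)$ cancel, leaving

$$w\int_0^{m+r}g-\int_0^{m+\bar r}g^3\ \ge\ (\lambda-1)\int_m^rg+y^3\int_0^r(q-q^3)g\ \ge\ \int_0^{r-m}x\,(\lambda-1+y^2-x^2)\,g(t)\,dt, \tag{9}$$

where $x=x(t)=yq(t)=g(m+t)/g(t)$.

For $0\le t\le r-m$, Lemma 2(a) gives $2/3\le x\le y\le w\le1$. In this range,

$$\lambda+y^2-\Big(\frac1w+w^2\Big)=(w^2-y^2)\Big(\frac1{wy^2}-1\Big)\ge0,$$

and

$$x\Big(\frac1w-1+w^2-x^2\Big)-(1-w)=(w-x)\Big\{x(w+x)-\Big(\frac1w-1\Big)\Big\}\ge0 .$$

The last inequality holds because $x(w+x)\ge8/9$ and $1/w-1\le1/2$. The right side of (9) is therefore at least

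$$(1-w)\int_0^{r-m}g\ \ge\ \int_0^{r-m}(g^3-wg)=\int_{m-r}^0(g^3-wg).$$

This covers the remaining interval $[m-r,0]$. ∎

### Step 3: Shortening the cells

Define the nondecreasing, 1-Lipschitz function

$$\psi(z)=\int_0^z\mathbf 1\Big(\min_{1\le\ell<L}|t-\gamma_\ell|\le R\Big)\,dt .$$

For $1<\ell<L$, let $B_\ell=(\psi(\gamma_{\ell-1}),\psi(\gamma_\ell)]$. For the two end cells, let

$$B_1=(\psi(\gamma_1)-2R,\psi(\gamma_1)],\qquad B_L=(\psi(\gamma_{L-1}),\psi(\gamma_{L-1})+2R].$$

These intervals are disjoint and consecutive, and $B_\ell$ has half-length $r_\ell=\min(|C_\ell|/2,R)$. Let $a_\ell$ be its midpoint. Note that $a_1=\min\psi$ and $a_L=\max\psi$. Put

$$c_s=\psi(\beta_s),\qquad N_{s\ell}=\int_{B_\ell}g(v-c_s)\,dv .$$

We claim that, for all $s$ and $\ell$,

$$p(\ell\mid s)\le g\Big(\frac{a_\ell-c_s}2\Big)^2N_{s\ell}. \tag{10}$$

Reflecting the line if necessary, assume that $m=a_\ell-c_s\ge0$. Write $r=r_\ell$, so that $N_{s\ell}=\int_{m-r}^{m+r}g$. There are three cases.

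- **$r<R$.** Then $\psi$ is a translation on $C_\ell$ and sends its midpoint to $a_\ell$. Since $\psi$ is 1-Lipschitz, that midpoint is at distance at least $m$ from $\beta_s$. As $f$ is even and unimodal, $p(\ell\mid s)\le\int_{m-r}^{m+r}f$. Lemma 3 gives (10).
- **$r=R$ and $m=0$.** The right side of (10) equals $\int_{-R}^Rg=1$.
- **$r=R$ and $m>0$.** Then $\ell\ne1$ and $a_\ell=\psi(\gamma_{\ell-1}+R)$. Monotonicity and the Lipschitz property give $m\le\gamma_{\ell-1}+R-\beta_s$. Hence $p(\ell\mid s)\le\int_{m-R}^\infty f$, and Lemma 3 again gives (10).

### Step 4: Choosing the latent variable

Given $X=s$, and independently of $Y$, draw $Y'$ from $p(\cdot\mid s)$. Then draw $V$ from the density $g(v-c_s)/N_{sY'}$ on $B_{Y'}$. We apply Lemma 1 with $U=V/3$ and $\alpha_\ell=a_\ell/3$.

Because $Y'$ is a function of $V$ and $(X,Y')\sim P$,

$$h(V)=H(Y)+h(V\mid Y')\ge H(Y)+h(V\mid X,Y')=H(Y)+E\log N_{XY}-E\log g(V-c_X).$$

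Since $h(U)=h(V)-\log3$ and $I(X;Y)=H(Y)+E\log p(Y\mid X)$, we obtain

$$I(X;Y)-h(U)\le\log3+E\log\frac{p(Y\mid X)}{N_{XY}}+E\log g(V-c_X). \tag{11}$$

Next, write

$$U-\alpha_Y=\frac13(V-c_X)+\frac23\cdot\frac{c_X-a_Y}2 .$$

Convexity and evenness of $\varphi=-3\log g$ give

$$\varphi(U-\alpha_Y)\le-\log g(V-c_X)-2\log g\Big(\frac{a_Y-c_X}2\Big). \tag{12}$$

Adding (11) to the expectation of (12) and applying Lemma 1, we obtain

$$KL(P\,\|\,Q)\le\log3+E\log\frac{p(Y\mid X)}{N_{XY}\,g\{(a_Y-c_X)/2\}^2}\le\log3,$$

where the last step is (10). ∎

## Proof of Corollary 1

(a) For a table $T$, put $\mathcal C(T)=\inf_{Q\in M_1}\sum_{s,\ell}-T(s,\ell)\log Q(s,\ell)$, so that $\Delta_F(P)=\mathcal C(P)-H(P)$. All summands are nonnegative. Hence, if $(1-t)P\le T\le(1+t)P$ entrywise, then

$$(1-t)\,\mathcal C(P)\le\mathcal C(T)\le(1+t)\,\mathcal C(P).$$

Thus, for any link, $\mathcal C$ is continuous at strictly positive tables, and $\Delta_F$ is continuous on $M_0$.

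The empirical table $\hat P_n$ converges to $P$ almost surely. The supremum of the average log-likelihood over $M_1$ is $-\mathcal C(\hat P_n)$, which tends to $-\mathcal C(P)$. The supremum over $M_0$ lies between $\sum\hat P_n\log P$ and $-H(\hat P_n)$, and both tend to $-H(P)$. This gives the limit, and Theorem 1 bounds it.

(b) The inequality of Bretagnolle and Huber (1979) states that $\mu(A^c)+\nu(A)\ge\frac12\exp\{-KL(\mu\,\|\,\nu)\}$ for any probability measures $\mu,\nu$ and any event $A$. Apply it to $P^n$ and $Q^n$, with $Q$ from Theorem 1. Independent randomization of the rule does not change the divergence. ∎

## Proof of Theorem 2

Relabel the categories as in the proof of Theorem 1. Write $p(\ell\mid s)$ as before and $\tilde p(s\mid\ell)=P(X=s\mid Y=\ell)$. Define

$$b_s=\sum_\ell p(\ell\mid s)\,\tilde p(s\mid\ell)>0 .$$

For any interval $B$,

$$\sum_{s:\,\beta_s\in B}b_s\le\sum_k\ \sup_{\beta\in B}\int_{C_k}f(z-\beta)\,dz. \tag{13}$$

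If $B$ has length $t$, the right side is at most $\int\sup_{\beta\in B}f(z-\beta)\,dz\le1+t$, by unimodality and $f(0)=1$.

If $B=C_\ell$, the right side is at most 2. Indeed, the term $k=\ell$ is at most 1. The terms with $k<\ell$ sum to at most $F(0)$, and those with $k>\ell$ sum to at most $1-F(0)$.

Lay out consecutive intervals $T_1,\dots,T_S$ of lengths $b_1,\dots,b_S$. The intervals with $\beta_s\in C_\ell$ form a block of length at most 2. Let $a_\ell$ be its midpoint. If the block is empty, let $a_\ell$ be the point separating the levels with effects below $C_\ell$ from those with effects above it.

Let $t_{s\ell}$ be the distance from $\beta_s$ to $C_\ell$. By the two bounds on (13), every point of $T_s$ is within $1+(1+t_{s\ell})$ of $a_\ell$.

For $s<S$, let $\eta_s$ be $\kappa$ times the right endpoint of $T_s$. Put $\alpha_\ell=\kappa a_\ell$, and let $\rho$ be the marginal distribution of $Y$. Since $\varphi^*$ is nondecreasing on $[0,\infty)$,

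$$Q(s\mid\ell)\ge\kappa b_s\exp[-\varphi^*\{\kappa(2+t_{s\ell})\}].$$

Because $\beta_X+Z\in C_Y$, we have $t_{XY}\le|Z|$. Therefore

$$KL(P\,\|\,Q)\le E\log\frac{\tilde p(X\mid Y)}{b_X}-\log\kappa+E\varphi^*\{\kappa(2+|Z|)\}.$$

By Jensen's inequality and the definition of $b_s$, the first term is at most $\log\sum_s\omega_s=0$. ∎

## Proof of Theorems 3 and 4

**Lemma 4.** *Let $A$ be a union of $J$ compact intervals that is symmetric about zero and has length 1. Let $P_0$ be a table of the form (1) with noise uniform on $A$, where $\omega$ is uniform on the first $K>2J$ levels and zero elsewhere. Suppose that some $\ell_0$ satisfies $P_0(s,\ell_0)>0$ for all $s\le K$.*

*Let $F_\epsilon$ be the distribution function of this noise plus an independent $N(0,\epsilon^2)$ variable. Let $P_\epsilon$ have link $F_\epsilon$, the same $\beta,\gamma,\sigma$, and cause probabilities $\omega^\epsilon_s=(1-\epsilon)\omega_s+\epsilon/S$. Then*

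$$\liminf_{\epsilon\downarrow0}\Delta_{F_\epsilon}(P_\epsilon)\ge I_{P_0}(X;Y)-\frac{2J(1+\log K)}K .$$

*Proof.* Clearly $P_\epsilon\to P_0$. Choose a reverse model $Q_\epsilon$, with $\rho$ the marginal distribution of $Y$, whose divergence from $P_\epsilon$ is within $\epsilon$ of the gap. By (3) and (4),

$$E_{P_\epsilon}\{-\log Q_\epsilon(X\mid Y)\}\le\log S+\epsilon .$$

Every term of this expectation is nonnegative, and $P_\epsilon(s,\ell_0)$ stays bounded away from zero for $s\le K$. So there is a $\tau>0$ such that $Q_\epsilon(s\mid\ell_0)\ge\tau$ for all $s\le K$ and all small $\epsilon$.

Fix $d>0$, and let $A_d$ be the closed $d$-neighborhood of $A$. It is a union of at most $J$ intervals, with total length at most $1+2Jd$. For small $\epsilon$, the smoothed noise falls outside $A_d$ with probability less than $\tau$. Consequently each interval $E_s=(\eta_{\pi(s)-1},\eta_{\pi(s)}]$ of $Q_\epsilon$ with $s\le K$ meets $\alpha_{\ell_0}+A_d$.

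These intervals are disjoint, so at most $2J$ of them contain a boundary point of $\alpha_{\ell_0}+A_d$. The others lie inside that set. Choose a set $\mathcal T$ of $K-2J$ such levels, so that

$$\sum_{s\in\mathcal T}|E_s|\le1+2Jd .$$

The density of $F_\epsilon$ is at most 1, and hence $Q_\epsilon(s\mid\ell)\le|E_s|$ for every $\ell$. Discarding the nonnegative terms with $s\notin\mathcal T$ and using Jensen's inequality,

$$E_{P_\epsilon}\{-\log Q_\epsilon(X\mid Y)\}\ge\omega_1^\epsilon\sum_{s\in\mathcal T}\log\frac1{|E_s|}\ge\omega_1^\epsilon(K-2J)\log\frac{K-2J}{1+2Jd}.$$

Let $\epsilon\downarrow0$ and then $d\downarrow0$. With $x=2J/K$, equation (3) gives

$$\liminf_{\epsilon\downarrow0}\Delta_{F_\epsilon}(P_\epsilon)\ge(1-x)\log\{K(1-x)\}-H_{P_0}(X\mid Y).$$

Finally, $(1-x)\log(1-x)\ge-x$ and $\log K-H_{P_0}(X\mid Y)=I_{P_0}(X;Y)$. ∎

As a Gaussian convolution of a symmetric, compactly supported distribution, each $F_\epsilon$ is analytic with an even, positive density. In both scenarios, any levels of $X$ beyond the first $K$ may be given arbitrary effects.

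For Theorem 3, apply Lemma 4 to Scenario 1 with $J=1$ and $\ell_0=2$. As $\theta\downarrow0$, we have $I_{P_0}(X;Y)\to\log3$. The density of $F_\epsilon$ is log-concave, because convolution preserves log-concavity (Prékopa, 1973).

For Theorem 4, apply Lemma 4 to Scenario 2 with $J=3$ and $\ell_0=K$. As $\theta\downarrow0$, we have $I_{P_0}(X;Y)\to\log K$.

In each case, choosing first $\theta$ and then $\epsilon$ small enough gives the stated strict inequality at $P_\epsilon$. The continuity of $\Delta_{F_\epsilon}$, shown in the proof of Corollary 1, extends it to an open set of parameters. ∎
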